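# On the Stability of Inexact Stochastic Model-Based Algorithms with Nonsummable Preconditioner Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Yuan and Zhu proved stability and convergence rates for an inexact preconditioned stochastic model-based algorithm on weakly convex problems. They require the relative changes $\delta_k$ of the preconditioner to be summable. We show that, for base stepsizes $a_k$, the condition that governs stability is $\sum_k a_k\delta_k<\infty$. The main result is a dimension-free inequality that bounds the last objective value and the accumulated stationarity residual along each trajectory, simultaneously for all horizons. It allows any growth of the Lipschitz constant, sample-dependent preconditioners and unbounded condition numbers. It also shows that the fixed-metric rate survives a total variation of order $\sqrt T$ in $T$ steps. A second theorem treats noise with only a second moment. Planar examples show that the stability condition and the order $\sqrt T$ are sharp.

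## 1 Introduction

This paper concerns problems of the form
$$\min_{x\in\mathbb R^d}\ \phi(x)=F(x)+r(x),\qquad F(x)=\mathbb E_{s\sim P}[f(x;s)],$$
where $\phi$ is weakly convex and need not be smooth or globally Lipschitz. A stochastic model-based method takes a proximal step on a sampled model of $\phi$. Bao, Yuan and Zhu [1] let this step be inexact and take it in a variable metric $M_k$. They call the resulting method ispPPA.

Their main results are almost sure boundedness of the iterates, called *stability*, and rates for the gradient of the Moreau envelope [1, Theorems 2.1 and 2.9]. Both assume summable relative changes of $M_k$, and the rate bound is exponential in the sum of these changes. We replace summability by a sharp condition.

### 1.1 Motivation and Related Works

**Stability in a fixed metric.** The model-based framework is due to Duchi and Ruan [2] and Davis and Drusvyatskiy [3]. The latter proved the rate $O(T^{-1/2})$ for the squared gradient of the Moreau envelope. Stability without global Lipschitz continuity is studied in [2, 4, 5], and normalizing the stepsize by a growth function is an idea of Gao and Deng [5]. Convergence of the whole sequence of envelope gradients is treated in [6], and high-probability rates in [7].

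**Variable preconditioners.** The Moreau envelope depends on the metric, so every change of metric perturbs the usual Lyapunov function. In [1] these perturbations are multiplied. In the analysis of AMSGrad by Alacaoglu, Malitsky and Cevher [8] they are added, and they telescope because the metric is monotone and bounded. Neither estimate carries a stepsize factor, so both need bounded total variation to keep the fixed-metric rate. For this reason [1, Claim E.1] inserts an extra damping factor into sample-dependent metrics of the type used in [9].

Xiao et al. [10] and Liu [11] analyze Adam-type methods on nonsmooth problems. An and Huo [12] study how fast a preconditioner must settle for the Polyak–Ruppert limit theorem to hold. Reddi et al. [13] showed that adaptive metrics can destroy convergence. To our knowledge, these works give neither a stability threshold nor a tight dependence on the variation for weakly convex problems.

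**Envelopes at several scales.** Our one-step estimate uses a convex combination of comparison points, as Zamani and Glineur [14] do. For convex problems in a fixed metric, envelopes with a decreasing parameter are used by Ou, Paudice and Wang [15] and by Condat and Richtárik [16], who also credit Grimmer and Shen. A grid of parameters appears in [17].

The new ingredient here is a soft maximum of the envelopes over all parameters, in the spirit of Robbins's method of mixtures [18]. A change of metric acts on it as a change of integration variable. Its cost is therefore proportional to the temperature of the soft maximum, which can be as small as the stepsize.

### 1.2 Contributions

- For bounded Lipschitz moduli, which include finite sums, we prove a pathwise inequality in which a realized change $\delta_k$ costs $O(L^2a_k\delta_k)$ (Theorem 2.1). It gives stability and convergence under $\sum a_k\delta_k<\infty$, for every growth function.
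- With the moment condition and stepsize normalization of [1], we prove the analogous result for changes measured in conditional expectation (Theorem 2.5). For $a_k\asymp k^{-\beta}$ and changes of order $k^{-\gamma}$, the requirement $\gamma>1$ becomes $\gamma>1-\beta$.
- We obtain the rate $O(T^{-1/2}+\mathrm{TV}_T/T)$, where $\mathrm{TV}_T=\sum_{k\le T}\delta_k$ (Corollary 2.7).
- We show that the dependence on the preconditioner changes is sharp in all three results (Theorem 3.1).

For an unbounded growth function, Theorem 2.1 uses a stronger stepsize normalization than [1], and the stability part of Theorem 2.5 needs the extra condition (2.4). Both restrictions disappear for a constant growth function. We do not treat the alternative Lipschitz condition of [1, Theorem 2.2].

### 1.3 Notations and Blanket Assumptions

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=\langle x,Mx\rangle$. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. The function $F$ and the jointly measurable models $f_x(y;s)$ are finite on an open convex set $V\supset\operatorname{dom}r$.

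**Assumption 1.** There are $\rho,L>0$, a nondecreasing $G:[0,\infty)\to[1,\infty)$ and a function $L(s)\ge0$ with $\mathbb E L(s)^2\le L^2$ such that, for all $x,y\in V$:

(a) $\phi$ and $f_x(\cdot;s)+r$ are proper, closed and $\rho$-weakly convex, and $\phi^*=\inf\phi>-\infty$;

(b) $\mathbb Ef_x(x;s)=F(x)$ and $\mathbb Ef_x(y;s)\le F(y)+\frac\rho2\|y-x\|^2$;

(c) $|f_x(y;s)-f_x(x;s)|\le L(s)G(\|x\|)\|y-x\|$;

(d) $F(y)-F(x)\le LG(\|x\|)\|y-x\|+\frac\rho2\|y-x\|^2$.

When $\phi^*>-\infty$, this follows from Assumptions 1, 3 and 7 of [1], by [1, Lemma B.1]. Averaging preserves Assumption 1, so we regard a minibatch as one sample.

**Algorithm 1 (ispPPA [1]).** Fix $x_1=y_1\in\operatorname{dom}r$ and $M_0$, and put $\Lambda=1/(8\rho)$. For $k=1,2,\dots$:

1. Choose $\alpha_k\in(0,\Lambda]$, draw $S_k\sim P$, and choose a symmetric matrix $M_k$.
2. Compute an approximation $x_{k+1}\in V$ of
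$$y_{k+1}=\arg\min_y\Big\{f_{x_k}(y;S_k)+r(y)+\frac1{2\alpha_k}\|y-x_k\|_{M_k}^2\Big\}.$$

The error is $\epsilon_k=\|x_{k+1}-y_{k+1}\|_{M_k}$, with $\epsilon_0=0$. Let $(\mathcal F_k)$ be a filtration with $\mathcal F_0$ trivial. The variables $S_k,M_k,x_{k+1}$ are $\mathcal F_k$-measurable, $\alpha_k$ is $\mathcal F_{k-1}$-measurable, and $S_k$ is independent of $\mathcal F_{k-1}$. Thus $M_k$ may depend on $S_k$. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$.

**Assumption 2.** There is $\kappa\ge1$ such that $M_k\succeq I$ for $k\ge0$ and $M_k\preceq\kappa M_{k-1}$ for $k\ge1$.

The uniform eigenvalue bounds of [1] imply this after $M_k$ and $\alpha_k$ are rescaled by a common constant. Throughout, $C$ denotes constants that depend only on $\kappa$. Put
$$\delta_k=\min\{\delta\ge0:M_k\preceq e^\delta M_{k-1}\},\qquad G_k=G(\|x_k\|),\qquad \hat G_k=\max_{j\le k}G_j.$$
Also put $\Delta=\phi(x_1)-\phi^*$ and $R(c)=\sup\{\|x\|:\phi(x)\le\phi^*+c\}$.

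The Moreau envelope is
$$e^M_\lambda(x)=\inf_z\Big\{\phi(z)+\frac{\|z-x\|_M^2}{2\lambda}\Big\},\qquad e_0^M=\phi .$$
For $M\succeq I$ and $0<\lambda<1/\rho$, the unique minimizer is $\operatorname{prox}^M_\lambda(x)$, and $\nabla e_\lambda^M(x)=M(x-\operatorname{prox}_\lambda^M(x))/\lambda$. We omit $M$ when $M=I$. The gradient of $e_{1/(2\rho)}$ is $2\rho$-Lipschitz, because both functions $\rho\|\cdot\|^2\pm e_{1/(2\rho)}$ are convex. Stationarity is measured by the residual of [1], taken in the dual norm:
$$\mathcal G_k=\big\|\nabla e^{M_{k-1}}_{1/(2\rho)}(x_k)\big\|_{M_{k-1}^{-1}} .$$
Lemma A.1(i) shows that
$$\|\nabla e_{1/(2\rho)}(x_k)\|\le2\|M_{k-1}\|^{1/2}\,\mathcal G_k.\tag{1.1}$$

## 2 Analysis of the Model-Based ispPPA

We use the abbreviations
$$\beta_k=\frac{\alpha_k}{12\kappa},\qquad \eta_k=\frac{\alpha_k\mathcal G_k^2}{192\kappa}-\frac{6\kappa\epsilon_{k-1}^2}{\alpha_k}.$$

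### 2.1 Stability and Almost Sure Convergence

#### 2.1.1 Bounded Lipschitz Moduli

The main theorem assumes no decay of $\delta_k$ or $\epsilon_k$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold with $L(s)\le L$. Let $\Lambda\ge a_1\ge a_2\ge\dots>0$, where $a_k$ is $\mathcal F_{k-1}$-measurable, and set $\alpha_k=a_k/\hat G_k^3$. There is a random variable $\zeta\ge0$ with $\mathbb P(\zeta\ge t)\le e^{-t}$ such that, almost surely, for all $T\ge1$,*
$$\begin{aligned}\phi(y_{T+1})+\frac1{192\kappa}\sum_{k=1}^T\alpha_k\mathcal G_k^2\le{}&\phi(x_1)+6\kappa\sum_{k=1}^T\frac{\epsilon_{k-1}^2}{\alpha_k}\\&+CL^2\Big[\sum_{k=1}^T(\rho a_k^2+a_k\delta_k)+a_1\Big(\log\frac1{\rho a_1}+\zeta\Big)\Big].\end{aligned}\tag{2.1}$$

**Corollary 2.2.** *Suppose in addition that $\phi$ has bounded sublevel sets. Almost surely on the event*
$$\sum_k\big(a_k^2+a_k\delta_k+\epsilon_{k-1}^2/\alpha_k\big)<\infty,\tag{2.2}$$
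*we have $\sup_k\|x_k\|<\infty$ and $\sum_ka_k\mathcal G_k^2<\infty$. If also $\sum_ka_k=\infty$ and $\sup_k\|M_k\|<\infty$, then $\nabla e_{1/(2\rho)}(x_k)\to0$, so every cluster point is stationary.*

**Remark 2.3.** The last two of the following choices concern any matrices $0\preceq H_k\preceq cI$, possibly built from $S_k$.

- For $p>0$, the rule $a_k=\Lambda(\sqrt k+\mathrm{TV}_{k-1})^{-1-p}$ gives $\sum(a_k^2+a_k\delta_k)<\infty$ for *every* sequence satisfying Assumption 2, since $\delta_k\le\log\kappa$.
- The metric $M_k=I+\alpha_kH_k$, of the form used in [9], has $\delta_k\le ca_k$. It needs no damping.
- The RMSProp-type metric $M_k=(I+Q_k)^{1/2}$, with $Q_k=(1-\gamma_k)Q_{k-1}+\gamma_kH_k$, $Q_0=0$ and $\gamma_k\in[0,1]$, has $\delta_k\le c\gamma_k/2$ by operator monotonicity of the square root. So $\sum a_k\gamma_k<\infty$ suffices.

**Proof of Theorem 2.1 and Corollary 2.2.** Let $\pi(d\lambda)=2\lambda\,d\lambda/\Lambda^2$, a probability measure on $[0,\Lambda]$. For a bounded nonincreasing function $u$, define its soft maximum at temperature $A$ by
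$$\Psi_A(u)=A\log\int_0^\Lambda e^{u(\lambda)/A}\,\pi(d\lambda),\qquad\Psi_0(u)=u(0).$$
Set
$$u_k(\lambda)=e_\lambda^{M_{k-1}}(y_k),\qquad b_k=a_k/\hat G_k,\qquad A_k=96\kappa L^2b_k.$$
The sequence $A_k$ is nonincreasing, and $A_k$ is $\mathcal F_{k-1}$-measurable. The following recursion is proved in Appendix A.2.

**Claim 2.4.** *There is an $\mathcal F_k$-measurable $Z_k>0$ with $\mathbb E_kZ_k\le1$ such that, for all $A'\in[0,A_k]$,*
$$\begin{aligned}\Psi_{A'}(u_{k+1})\le{}&\Psi_{A_k}(u_k)-\eta_k+A_k(3\delta_k+2\rho\alpha_k+2\log Z_k)\\&+(A_k-A')\Big(1+2\log\frac{3\kappa}{\rho\alpha_k}\Big).\end{aligned}\tag{2.3}$$

*Proof of Theorem 2.1.* Sum (2.3), taking $A'=A_{k+1}$ for $k<T$ and $A'=0$ for $k=T$. The potentials telescope, with $\Psi_0(u_{T+1})=\phi(y_{T+1})$ and $\Psi_{A_1}(u_1)\le\phi(x_1)$. Since $b_k,\alpha_k\le a_k$, only the two logarithmic terms need attention.

By Jensen's inequality, $N_T=\prod_{k\le T}Z_k^{A_k/A_1}$ is a nonnegative supermartingale with $N_0=1$. By Ville's maximal inequality, $\zeta=\sup_{T\ge0}\log N_T$ satisfies $\mathbb P(\zeta\ge t)\le e^{-t}$. By definition, $\sum_{k\le T}A_k\log Z_k\le A_1\zeta$.

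Next, $\rho a_k\le1/8$ gives $\rho\alpha_k\ge(\rho b_k)^3$. Hence, for $0\le b'\le b_k$,
$$(b_k-b')\Big(1+2\log\frac{3\kappa}{\rho\alpha_k}\Big)\le C\int_{b'}^{b_k}\log\frac1{\rho t}\,dt.$$
The intervals that occur have disjoint interiors and lie in $[0,a_1]$. Their integrals total at most $2a_1\log(1/(\rho a_1))$. This proves (2.1). ∎

*Proof of Corollary 2.2.* *Stability.* On the event (2.2), inequality (2.1) bounds $\phi(y_k)$ and $\sum\alpha_k\mathcal G_k^2$. Thus $(y_k)$ is bounded. So is $(x_k)$, because $\epsilon_k\to0$. Then $\hat G_k$ is bounded, and $\alpha_k$ is comparable to $a_k$.

*Convergence.* Put $g_k=\|\nabla e_{1/(2\rho)}(x_k)\|$. By (1.1), $\sum\alpha_kg_k^2<\infty$. Apply (A.1) with $z=y_k$, using $|\xi_k(y_k)|\le2LG_k\epsilon_{k-1}$. This gives
$$\frac{\|y_{k+1}-y_k\|^2}{4\alpha_k}\le\phi(y_k)-\phi(y_{k+1})+5\alpha_kL^2G_k^2+\frac{2\kappa\epsilon_{k-1}^2}{\alpha_k}.$$
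Sum this inequality and apply Cauchy–Schwarz. There is a finite random $K$ such that $\|y_m-y_n\|^2\le K\sum_{k=n}^{m-1}\alpha_k$ whenever the last sum is at most $1$.

Suppose $g_n\ge2c>0$ for infinitely many $n$. Since $\nabla e_{1/(2\rho)}$ is Lipschitz and $\epsilon_k\to0$, there is $h>0$ such that, for all large such $n$, we have $g_m\ge c$ whenever $m\ge n$ and $\sum_{k=n}^{m-1}\alpha_k\le h$. As $\sum\alpha_k=\infty$, it follows that $\sum_{m\ge n}\alpha_mg_m^2\ge c^2h$ for infinitely many $n$. This is a contradiction. ∎

#### 2.1.2 Square-Integrable Lipschitz Moduli

We now return to the moment condition and normalization of [1]. As in that paper, the change of metric is bounded in conditional expectation by a deterministic sequence. Assumption 2 of [1] implies the bound below with $\sum\bar\delta_k<\infty$.

**Theorem 2.5.** *Let Assumptions 1 and 2 hold. Let $a_k>0$ and $\bar\delta_k,\omega_k\ge0$ be deterministic, with $a_k/2\le a_{k+1}\le a_k\le\Lambda$. Suppose that*
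$$\alpha_k=a_k/G_k,\qquad\mathbb E_kM_k\preceq e^{\bar\delta_k}M_{k-1},\qquad\epsilon_{k-1}^2\le\omega_ka_k.$$
*Put*
$$B_{n,T}=\sum_{k=n}^T\big[L^2(\rho a_k^2+a_k\bar\delta_k)+\omega_k\big]+L^2a_n\log\frac1{\rho a_n}.$$

*(i) For every $\Gamma\ge1$ and $T\ge1$,*
$$\mathbb E\sum_{k=1}^Ta_k\mathcal G_k^2\,\mathbf 1\{\hat G_k\le\Gamma\}\le C\Gamma(\Delta+\Gamma B_{1,T}).$$

*(ii) Suppose that $B_{1,\infty}<\infty$, that $\phi$ has bounded sublevel sets, and that*
$$\liminf_{c\to\infty}G(R(c)+1)/c<\infty.\tag{2.4}$$
*Then, almost surely, $\sup_k\|x_k\|<\infty$ and $\sum_ka_k\mathcal G_k^2<\infty$. In particular, $\liminf_k\mathcal G_k=0$ if $\sum a_k=\infty$.*

Condition (2.4) holds, for example, if $G(t)=O(t^p)$ and $\phi$ grows at least like $\|x\|^p$. Errors $\epsilon_k=O(a_k^{3/2})$ are admissible, whereas [1, Theorem 2.1] takes $\epsilon_k=O(\alpha_k^2)$.

**Proof of Theorem 2.5.** Here one envelope with a varying parameter suffices. The following claim is proved in Appendix A.3.

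**Claim 2.6.** *Fix $T$. There are deterministic $\lambda_1,\dots,\lambda_{T+1}\in(0,\Lambda]$ and $c_1,\dots,c_T\ge0$, with $\sum_{k=n}^Tc_k\le CB_{n,T}$ for all $n\le T$, such that the following holds. For each $\Gamma\ge1$ and $k\le T$, the variables $W_k=e^{M_{k-1}}_{\lambda_k/\Gamma}(y_k)-\phi^*$ satisfy*
$$\mathbb E_kW_{k+1}\le W_k-\frac{\alpha_k\mathcal G_k^2}{192\kappa}+\Gamma c_k\qquad\text{on }\{G_k\le\Gamma\}.\tag{2.5}$$

Note that $0\le W_k\le\phi(y_k)-\phi^*$. For (i), multiply (2.5) by $\mathbf 1\{\hat G_k\le\Gamma\}$, which is $\mathcal F_{k-1}$-measurable and nonincreasing in $k$. Take expectations, sum, and use $\alpha_k\ge a_k/\Gamma$.

For (ii), let $c>0$ and take $\Gamma=\Gamma_c=\max\{G(R(c)+1),8\Lambda c\}$. Let $n$ be so large that $\omega_ka_k\le1/4$ for all $k\ge n$. Suppose $k\ge n$ and $W_k\le c$. The proximal point $z$ defining $W_k$ then satisfies $\phi(z)\le\phi^*+c$ and $\|y_k-z\|^2\le2\Lambda c/\Gamma_c\le1/4$. Hence $\|x_k\|\le R(c)+1$ and $G_k\le\Gamma_c$.

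Consequently the process $W_k+\Gamma_c\sum_{j=k}^Tc_j$, started at $n$ and stopped when $W_k$ first exceeds $c$, is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P\Big(\max_{n\le k\le T+1}\|x_k\|>R(c)+1\,\Big|\,\mathcal F_{n-1}\Big)\le\frac{\phi(y_n)-\phi^*+C\Gamma_cB_{n,\infty}}c .$$
Let $T\to\infty$. Then let $c\to\infty$ along a sequence with $\Gamma_c/c\le K$, which exists for some $K$ by (2.4). We obtain $\mathbb P(\sup_k\|x_k\|=\infty)\le CKB_{n,\infty}$, and this tends to $0$ as $n\to\infty$. The summability follows from (i), applied with $\Gamma=1,2,\dots$ and $T\to\infty$. ∎

### 2.2 Convergence Rate

**Corollary 2.7.** *In Theorem 2.1, take $a_k\equiv a=\Lambda/\sqrt T$ and $\epsilon_{k-1}^2\le\rho L^2a^2\alpha_k$.*

*(i) If $G\equiv1$, then almost surely*
$$\frac1T\sum_{k=1}^T\mathcal G_k^2\le C\Big(\frac{\rho\Delta+L^2}{\sqrt T}+\frac{L^2(\mathrm{TV}_T+\zeta)}T\Big).$$

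*(ii) Let $G$ be arbitrary and let $\phi$ have bounded sublevel sets. Put $\Gamma=G\big(R(\Delta+CL^2/\rho)+L/\rho\big)$, which does not depend on $T$. Outside an event of probability at most $e^{-\sqrt T}$, the bound $\mathrm{TV}_T\le\sqrt T$ implies*
$$\frac1T\sum_{k=1}^T\mathcal G_k^2\le\frac{C\Gamma^3(\rho\Delta+L^2)}{\sqrt T}.$$

*Proof.* For every horizon up to $T$, the right side of (2.1) is at most
$$\phi^*+\Delta+\frac{CL^2}\rho\Big(1+\frac{\mathrm{TV}_T+\zeta}{\sqrt T}\Big).$$
Subtracting $\phi^*$ and dividing by $aT$ gives (i). For (ii), work on $\{\zeta\le\sqrt T\}$. The same bound gives $\|y_k\|\le R(\Delta+CL^2/\rho)$ for $k\le T$. Since $\epsilon_{k-1}\le L/\rho$, we have $\hat G_T\le\Gamma$, and hence $\alpha_k\ge a/\Gamma^3$. ∎

## 3 Sharpness of the Conditions

**Theorem 3.1.** *Fix $\rho>0$. In each case below there is a problem on $\mathbb R^2$ with bounded sublevel sets that satisfies Assumption 1 with $G\equiv1$ and $L(s)\equiv L$, together with an exact run of Algorithm 1 with $\alpha_k=a_k\le\Lambda$ and $I\preceq M_k\preceq3I$, that has the stated property.*

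*(i) Let $a_k\downarrow0$ with $\sum a_k=\infty$, and let $0\le h_T\to\infty$ be arbitrary. Then $\sum_{k\le T}a_k\delta_k\le h_T$ for all $T$, yet $\|x_k\|\to\infty$.*

*(ii) Let $L>0$, $a_k\equiv a$ and $\delta\in(0,1]$. The problem is convex, $\Delta=0$, $M_k$ is $\mathcal F_{k-1}$-measurable and $\delta_k\le\delta$. For an absolute constant $c>0$ and all $n\ge\max\{80/\delta,1/(\rho a)\}$,*
$$\mathbb E\phi(x_{n+1})-\phi^*\ge cL^2a\delta n,\qquad\mathbb E\mathcal G_{n+1}^2\ge cL^2\delta .$$

*(iii) Let $\sum a_k^2<\infty$, and let $\bar\delta_k\in(0,1]$ be nonincreasing with $\sum a_k\bar\delta_k=\infty$. Then $e^{-\bar\delta_k}M_{k-1}\preceq\mathbb E_kM_k\preceq e^{\bar\delta_k}M_{k-1}$, yet $\|x_k\|\to\infty$ with probability at least $1/2$.*

By (i), no rate of divergence of $\sum a_k\delta_k$ can be allowed in Corollary 2.2. By (iii), the condition $\sum a_k\bar\delta_k<\infty$ in Theorem 2.5 is necessary for every nonincreasing sequence.

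By (ii), both terms on the left of (2.1) can have the order $L^2a\delta T$. Taking $\delta$ equal to the variation budget divided by $T$ shows that no budget of order larger than $\sqrt T$ preserves the rate in Corollary 2.7.

**Proof of Theorem 3.1.** In (i) and (ii) we take $M_k=P(p_k)^{-1}$, with $p_0=0$ and
$$P(p)=\frac13\begin{pmatrix}2&-p\\-p&2\end{pmatrix},\qquad|p|\le1.$$

*Proof of (i).* Let $\phi(u,v)=|u|+q(v)$ and $r=0$, where
$$q(v)=\min\{1,\rho\}\int_0^{|v|}\operatorname{dist}\big(t,\mathbb Z+[0,\tfrac12]\big)\,dt .$$
Use the linear model with subgradient $(\sigma,q'(v))$, where $\sigma=1$ if $u\ge0$ and $\sigma=-1$ otherwise. Take $L=2$ and $x_1=0$. Then
$$v_{k+1}=v_k+a_k\big(p_k\sigma_k-2q'(v_k)\big)/3 .$$
If $p_k=0$ and $v_k\in[j,j+\frac12]$ for an integer $j\ge0$, then $v_k$ does not move. If $p_k=\sigma_k$ and $v_k\ge0$, it increases by an amount in $[a_k/6,a_k/3]$.

Keep $p_k=0$ except during bursts. In burst $j$, use $p_k=\sigma_k$ until $v\ge j$. Start this burst so late that $a_k\le1$ and $h_T\ge10j$ from then on. It ends in $[j,j+\frac13]$, and its stepsizes sum to at most $8$. Including the step that follows, it contributes at most $9\log3<10$ to $\sum a_k\delta_k$. This proves (i).

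*Proof of (ii).* Put $\gamma=\delta/2$, $h=2a/3$ and $b=\sqrt\gamma/100$. Let $s$ be a uniform sign, and set
$$f_x(y;s)=f(y;s)=Lsy^{(1)},\qquad r(y)=\frac{\gamma\,(y^{(1)})^2}{2h(1-\gamma)}+Lb\,|y^{(2)}|.$$
Start at $0$ and write $x_k=hL(u_k,v_k)$. Choose $p_1=0$ and $p_{k+1}=(1-\gamma)p_k+\gamma\operatorname{sign}u_{k+1}$. Then $P(p_k)\preceq(1+2\gamma)P(p_{k+1})$, so $\delta_k\le\delta$. For some $\sigma_k\in[-1,1]$, the optimality condition reads
$$\begin{aligned}u_{k+1}&=(1-\gamma)(u_k-S_k+p_kb\sigma_k/2),\\ v_{k+1}&=v_k+\tfrac12p_k\big(\gamma u_k+(1-\gamma)S_k\big)-(1-\gamma p_k^2/4)\,b\sigma_k .\end{aligned}$$

Thus $u_{k+1}$ is within $b/(2\gamma)$ of $-\sum_{j\le k}(1-\gamma)^{k+1-j}S_j$. This sum has variance at most $1/(2\gamma)$, and at least $1/(10\gamma)$ when $k\ge1/\gamma$. A weighted sum $X$ of independent signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$, and hence $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. Therefore $\mathbb Eu_k^2\le1/\gamma$ for all $k$, and $\gamma\mathbb E|u_{k+1}|\ge\sqrt\gamma/6-b/2$ for $k\ge1/\gamma$.

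The correlations $m_k=\mathbb E[p_ku_k]$ consequently satisfy $m_1=0$, $|m_k|\le\gamma^{-1/2}$ and
$$m_{k+1}\ge(1-\gamma)^2m_k-b+\frac{\sqrt\gamma}6\mathbf 1\{k\ge1/\gamma\}.$$
Summing, we get for $n\ge40/\gamma$
$$\gamma(2-\gamma)\sum_{k=1}^nm_k\ge\frac{n\sqrt\gamma}6-nb-\frac7{6\sqrt\gamma}\ge\frac{n\sqrt\gamma}8 .$$
It follows that
$$\mathbb Ev_{n+1}\ge\frac{n\sqrt\gamma}{32}-nb\ge2nb,\qquad(\mathbb Ev_{n+1}^2)^{1/2}\le\frac{n\sqrt\gamma+\sqrt n}2+nb\le100\,nb.$$

The first bound gives $\mathbb E\phi(x_{n+1})\ge2L^2hb^2n$, and $\phi^*=0$. By Cauchy–Schwarz, the two bounds together give $\mathbb P(v_{n+1}\ge nb)\ge10^{-4}$. On this event, the second component of $\nabla e_{1/(2\rho)}(x_{n+1})$ is $\min\{Lb,2\rho hLv_{n+1}\}=Lb$, because $n\ge1/(\rho a)$. Now apply (1.1).

*Proof of (iii).* Put $h_k=\bar\delta_k^{1/2}$, $b_k=\min\{1,\rho\}h_k/12$ and $t_k=\sum_{j<k}a_jb_j$. Since $\sum a_kb_k^2=\infty$, we have $t_k\to\infty$. Define $b(t)=b_k$ on $[t_k,t_{k+1})$, and let $q'(t)=\int_t^{t+1}b$. Then $q'$ is nonincreasing and $b_1$-Lipschitz, and $q'(t_k)\le b_k$. Also $q(t)\to\infty$, because $\int_0^\infty b=\sum a_kb_k^2$.

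Let $\phi(x)=q\big(\sqrt{1+\|x\|^2}\big)$, whose gradient is $2b_1$-Lipschitz. Take $r=0$ and $f(x;s)=\phi(x)+\langle s,x\rangle$, with $s$ uniform on the unit circle. Use linear models and $L=2$.

Write $p(\vartheta)=(\cos\vartheta,\sin\vartheta)$, and set $\vartheta_0=0$ and
$$\vartheta_k=\vartheta_{k-1}-h_k\operatorname{sign}\langle p'(\vartheta_{k-1}),S_k\rangle,\qquad J_k=\begin{pmatrix}\cos\vartheta_k&\sin\vartheta_k\\\sin\vartheta_k&-\cos\vartheta_k\end{pmatrix}.$$
Take $M_k=2I-J_k$, so that $M_k^{-1}=(2I+J_k)/3$. Since $\mathbb E_kJ_k=(\cos h_k)J_{k-1}$, we have $\|\mathbb E_kM_k-M_{k-1}\|\le\bar\delta_k/2$. This gives the stated two-sided bound.

Moreover, $\mathbb E_k\langle p(\vartheta_k),S_k\rangle=-\frac2\pi\sin h_k\le-h_k/2$. So the first coordinate $v_k$ of $x_k$ satisfies
$$\mathbb E_kv_{k+1}-v_k\ge a_k\big(2b_k-\|\nabla\phi(x_k)\|\big),\qquad|v_{k+1}-v_k|\le2a_k .$$
Let $N_k=\sum_{j<k}(v_{j+1}-\mathbb E_jv_{j+1})$, let $D=(8\sum a_k^2)^{1/2}$, and start at $x_1=(D,0)$. By Kolmogorov's inequality, $\inf_kN_k\ge-D$ with probability at least $1/2$.

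On this event, $v_k\ge D+N_k+t_k$ for all $k$, by induction. Indeed, this bound implies $v_k\ge t_k$, hence $\|\nabla\phi(x_k)\|\le b_k$, and so the next drift is at least $a_kb_k$. Therefore $v_k\ge t_k\to\infty$. ∎

## 4 Conclusion

A relative change $\delta_k$ of the preconditioner costs the ispPPA an amount of order $L^2a_k\delta_k$, and this order is attained. The summability assumption of [1] can thus be replaced by $\sum a_k\delta_k<\infty$, and the fixed-metric rate tolerates a total variation of order $\sqrt T$. We leave open whether (2.4) can be removed from Theorem 2.5.

## A Proofs for the Results in Section 2.1

Fix $k$. Write $x=x_k$, $y^+=y_{k+1}$, $M=M_{k-1}$ and $M'=M_k$, and drop the index from $\alpha_k,\beta_k,\delta_k$. Define the centered model increment
$$\xi_k(z)=f_x(z;S_k)-f_x(x;S_k)-\mathbb E_{s\sim P}[f_x(z;s)-f_x(x;s)],$$
and put $K_k=(L+L(S_k))G_k$.

### A.1 Auxiliary Lemmas

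**Lemma A.1.** *(i) If $I\preceq N\preceq N'\preceq cN$ and $0<t\le1/(2\rho)$, then for all $w$,*
$$\|\nabla e^N_{1/(2\rho)}(w)\|_{N^{-1}}\le2\sqrt c\,\|w-\operatorname{prox}_t^{N'}(w)\|_{N'}/t.$$
*(ii) For $\lambda\in[0,\Lambda]$, we have $e^M_{\lambda+2\beta}(x)\le e^M_\lambda(y_k)-\eta_k$.*

*Proof.* (i) A linear change of variables reduces to $N=I$. It preserves $\rho$-weak convexity because $N\succeq I$. Put $\bar\lambda=1/(2\rho)$, $z=\operatorname{prox}_t^{N'}(w)$ and $v=N'(w-z)/t\in\partial\phi(z)$. Then $\nabla e_{\bar\lambda}(z+\bar\lambda v)=v$, and
$$\|w-z-\bar\lambda v\|=\|(tN'^{-1}-\bar\lambda I)v\|\le\bar\lambda\|v\|.$$
The Lipschitz bound on $\nabla e_{\bar\lambda}$ gives $\|\nabla e_{\bar\lambda}(w)\|\le2\|v\|\le2\sqrt c\,\|w-z\|_{N'}/t$.

(ii) Put $t=\lambda+\beta$. The inequality $(p+q)^2/t\le p^2/\lambda+q^2/\beta$ gives
$$e_t^M(x)\le e^M_\lambda(y_k)+\epsilon_{k-1}^2/(2\beta).$$
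For $\lambda=0$ this is immediate from the definition. Now test $e^M_{t+\beta}(x)$ with $z=\operatorname{prox}_t^M(x)$, and use $t\ge\beta$ and part (i) with $N=N'=M$:
$$e^M_{t+\beta}(x)\le e_t^M(x)-\frac{\beta\|z-x\|_M^2}{2t(t+\beta)}\le e_t^M(x)-\frac{\beta\mathcal G_k^2}{16}.$$
The two displays prove (ii). ∎

**Lemma A.2.** *For all $z\in\operatorname{dom}r$,*
$$\phi(y^+)+\frac{1-\rho\alpha}{2\alpha}\|y^+-z\|_{M'}^2\le\phi(z)+\frac{1+\rho\alpha}{2\alpha}\|z-x\|_{M'}^2+\xi_k(z)+\alpha K_k^2.\tag{A.1}$$
*Moreover, for all $\mu\in[0,\Lambda]$, with $\theta=\alpha/(\mu+\alpha)$,*
$$e_\mu^{M'}(y^+)\le\phi(z)+\frac{\|z-x\|_{M'}^2}{2\mu+3\alpha/2}+\theta\big(\xi_k(z)+\alpha K_k^2\big).\tag{A.2}$$

*Proof.* Let $\psi(y)=F(x)+f_x(y;S_k)-f_x(x;S_k)+r(y)$. The subproblem is $(1/\alpha-\rho)$-strongly convex in the $M'$-norm, so
$$\psi(y^+)+\frac{\|y^+-x\|_{M'}^2}{2\alpha}+\frac{1-\rho\alpha}{2\alpha}\|y^+-z\|_{M'}^2\le\psi(z)+\frac{\|z-x\|_{M'}^2}{2\alpha}.$$
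Assumption 1(b) gives $\psi(z)\le\phi(z)+\frac\rho2\|z-x\|^2+\xi_k(z)$. With $\tau=\|y^+-x\|$, Assumptions 1(c) and 1(d) give
$$\psi(y^+)+\frac{\tau^2}{2\alpha}\ge\phi(y^+)-K_k\tau+\frac{\tau^2}{4\alpha}\ge\phi(y^+)-\alpha K_k^2 .$$
This proves (A.1), and also (A.2) for $\mu=0$.

For $\mu>0$, test the envelope at $(1-\theta)z+\theta y^+$. Weak convexity and the identity $(1-\theta)/\mu=\theta/\alpha$ give
$$e_\mu^{M'}(y^+)\le(1-\theta)\phi(z)+\theta\Big[\phi(y^+)+\frac{(1-\theta)(1+\rho\alpha)}{2\alpha}\|y^+-z\|_{M'}^2\Big].$$
Since $\rho(\mu+\alpha)\le1/4$, we have $\theta\ge4\rho\alpha$. Thus $(1-\theta)(1+\rho\alpha)\le1-\rho\alpha$, and (A.1) bounds the bracket. Finally, $(1+\rho\alpha)(\mu+3\alpha/4)\le\mu+\alpha$, which yields (A.2). ∎

### A.2 Proof of Claim 2.4

Write $A=A_k$ and $\ell=LG_k$. Then $A\ge96\kappa\alpha\ell^2$ and $K_k\le2\ell$. For $\lambda\ge0$, let $u(\lambda)=e^M_{\lambda+2\beta}(x)$, a nonincreasing function. By Lemma A.1(ii),
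$$\Psi_A(u)\le\Psi_A(u_k)-\eta_k.\tag{A.3}$$
For $\lambda\in[0,\Lambda]$, define the $\mathcal F_{k-1}$-measurable quantities
$$\nu=\lambda+3\beta,\qquad z=\operatorname{prox}^M_\nu(x),\qquad D=\|z-x\|_M,\qquad t=\frac\alpha{\lambda+\alpha}.$$
They satisfy $u(\lambda+\beta)=\phi(z)+D^2/(2\nu)$, $t\nu\le\alpha$ and $|\xi_k(z)|\le2\ell D$.

*Step 1: one scale.* Let $\lambda\le e^{-\delta}\Lambda$, and put $\hat\alpha=e^{-\delta}\alpha\in[\alpha/\kappa,\alpha]$. Apply (A.2) with $\mu=e^\delta\lambda$. Since
$$2\nu+\hat\alpha\le2\lambda+3\hat\alpha/2\le2(\lambda+\alpha),$$
the quadratic term in (A.2) is at most
$$\frac{D^2}{2\lambda+3\hat\alpha/2}\le\frac{D^2}{2\nu}\Big(1-\frac{\hat\alpha}{2\nu+\hat\alpha}\Big)\le\frac{D^2}{2\nu}-\frac{tD^2}{4\kappa\nu}.$$
Also $e^{-\delta}t\le\theta\le t$. Therefore
$$u_{k+1}(e^\delta\lambda)\le u(\lambda+\beta)-\frac{tD^2}{4\kappa\nu}+\theta\xi_k(z)+4t\alpha\ell^2.\tag{A.4}$$
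The coefficient $\theta$ may depend on $S_k$, so we replace it by $t$. As $1-e^{-\delta}\le\sqrt\delta$,
$$(\theta-t)\xi_k(z)\le2\sqrt\delta\,t\ell D\le\frac{tD^2}{8\kappa\nu}+8\kappa\alpha\ell^2\delta .$$
Hence
$$u_{k+1}(e^\delta\lambda)\le u(\lambda+\beta)+X(\lambda)+A\delta,\qquad X(\lambda)=t\xi_k(z)-\frac{tD^2}{8\kappa\nu}+4t\alpha\ell^2.\tag{A.5}$$

*Step 2: averaging over scales.* The variable $X(\lambda)$ is defined for all $\lambda\in(0,\Lambda]$ and does not involve $M_k$. Conditionally on $\mathcal F_{k-1}$, the variable $\xi_k(z)$ is centered and lies in an interval of length $2\ell D$. Hoeffding's lemma gives
$$\mathbb E_ke^{t\xi_k(z)/A}\le\exp\frac{t^2\ell^2D^2}{2A^2}\le\exp\frac{tD^2}{8\kappa\nu A}.$$
Thus
$$\mathbb E_ke^{X(\lambda)/A}\le e^{t/(24\kappa)}\le1+\frac t{12\kappa}\le1+\frac\beta\lambda .$$
Define
$$Y=e^{-\Psi_A(u)/A}\int_0^\Lambda e^{(u(\lambda+\beta)+X(\lambda))/A}\,\pi(d\lambda).$$
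A shift, followed by a dilation and the monotonicity of $u$, gives
$$\int_0^\Lambda(\lambda+\beta)e^{u(\lambda+\beta)/A}d\lambda\le\int_0^{\Lambda+\beta}\lambda e^{u(\lambda)/A}d\lambda\le\Big(1+\frac\beta\Lambda\Big)^2\int_0^\Lambda\lambda e^{u(\lambda)/A}d\lambda .$$
By Tonelli's theorem, $\mathbb E_kY\le(1+\beta/\Lambda)^2\le1+2\rho\alpha$. So $Z_k=(1+Y)/(2+2\rho\alpha)$ satisfies $\mathbb E_kZ_k\le1$.

In the integral defining $\Psi_A(u_{k+1})$, substitute $\mu=e^\delta\lambda$. This multiplies $\pi$ by $e^{2\delta}$ and shrinks the range of integration. By (A.5),
$$\Psi_A(u_{k+1})\le\Psi_A(u)+3A\delta+A\log Y.\tag{A.6}$$

*Step 3: lowering the temperature.* At $\lambda=0$ we have $t=\theta=1$ and $4\kappa\nu=\alpha$. So (A.4) gives $u_{k+1}(0)\le u(\beta)+5\alpha\ell^2$. Restricting the integral in $\Psi_A(u)$ to $[0,\beta]$ shows that $u(\beta)\le\Psi_A(u)+2A\log(\Lambda/\beta)$. Hence
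$$u_{k+1}(0)\le\Psi_A(u)+A\big(1+2\log(\Lambda/\beta)\big).\tag{A.7}$$
For $0<A'\le A$, we have $u_{k+1}/A'\le u_{k+1}/A+(1/A'-1/A)u_{k+1}(0)$. This implies
$$\Psi_{A'}(u_{k+1})\le\frac{A'}A\Psi_A(u_{k+1})+\Big(1-\frac{A'}A\Big)u_{k+1}(0),$$
which also holds for $A'=0$. Insert (A.6) and (A.7). Since $Y\le(\frac{1+Y}2)^2$ and $\frac{1+Y}2\ge\frac12$,
$$A'\log Y\le2A'\log\frac{1+Y}2\le2A\log Z_k+2A\rho\alpha+2(A-A')\log2 .$$
Together with (A.3) and $2\Lambda/\beta=3\kappa/(\rho\alpha)$, this gives (2.3). ∎

### A.3 Proof of Claim 2.6

By Assumption 2, we may assume $\bar\delta_k\le\log\kappa$. Define, backwards in $k$,
$$\lambda_{T+1}=\Lambda,\qquad\lambda_k=e^{-\bar\delta_k}\,\frac{\lambda_{k+1}+a_k/2}{1+4\rho a_k},\qquad c_k=\frac{4L^2a_k^2}{\lambda_{k+1}+a_k}+6\kappa\omega_k .$$
By induction, $a_k/(3\kappa)\le\lambda_k\le\Lambda$.

*Step 1: the sum of the $c_k$.* Put $l_k=\log(\Lambda/\lambda_k)\ge0$. The inequalities $t/(1+t)\le\log(1+t)\le t$ give
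$$\frac{a_k}{2(\lambda_{k+1}+a_k)}\le\bar\delta_k+4\rho a_k+l_{k+1}-l_k .$$
Multiply by $a_k$ and sum. Since $l_{T+1}=0$ and $l_{k+1}\le\log(6\kappa\Lambda/a_k)$, summation by parts yields
$$\sum_{k=n}^Ta_k(l_{k+1}-l_k)\le\sum_{k=n}^{T-1}(a_k-a_{k+1})l_{k+1}\le\int_0^{a_n}\log\frac{6\kappa\Lambda}t\,dt\le Ca_n\log\frac1{\rho a_n}.$$
Thus $\sum_{k=n}^Tc_k\le CB_{n,T}$.

*Step 2: the recursion.* Work on $\{G_k\le\Gamma\}$, where $\alpha\ge a_k/\Gamma$. Put
$$\mu=\lambda_{k+1}/\Gamma,\qquad\nu=\lambda_k/\Gamma+2\beta,\qquad z=\operatorname{prox}_\nu^M(x).$$
Since $2\beta\le e^{-\bar\delta_k}\alpha/4$, the definition of $\lambda_k$ gives $\nu\le e^{-\bar\delta_k}(\mu+3\alpha/4)$. Both $z$ and $\theta$ are now $\mathcal F_{k-1}$-measurable, and $\mathbb E_kK_k^2\le4L^2G_k^2$. Taking $\mathbb E_k$ in (A.2) therefore gives
$$\mathbb E_ke_\mu^{M'}(y^+)\le e_\nu^M(x)+\frac{4L^2a_k^2}{\mu+\alpha}\le e^M_\nu(x)+\frac{4\Gamma L^2a_k^2}{\lambda_{k+1}+a_k}.$$
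Lemma A.1(ii) with $\lambda=\lambda_k/\Gamma$, together with $\epsilon_{k-1}^2/\alpha\le\Gamma\omega_k$, now yields (2.5). ∎
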